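\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Error Floor of Stationary Cycling Induced by Switched Quadriceps Stimulation with First-Order Muscle Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Switched functional electrical stimulation (FES) of the quadriceps is known to produce cycling with an ultimately bounded tracking error when muscle force follows stimulation instantly. In this paper, the smallest possible bound is studied for nonnegative stimulation and first-order muscle activation with time constant $T$. The rider is symmetric, the torque gains depend only on the crank angle, the desired cadence is constant, and the load resists motion at the dead points. Provided the ratio of the two legs' gains has finitely many critical points per revolution, a stimulation pattern admits arbitrarily accurate tracking, with unrestricted amplitude, if and only if each leg may be stimulated wherever the magnitude of its gain is falling relative to the other's. For constant muscle strength and a seat far enough from the crank, this region is the recovery stroke, so the usual pattern has an error floor that no controller can remove. If, in addition, the load resists motion at every angle, the floor equals $(0.0989\ldots+o(1))\ell_0T$ as $T\to0$, where $\ell_0$ is the passive deceleration at the dead point. Advancing the pattern does not lower this constant. Prolonging stimulation past the dead point does, and the leading-order trade-off is determined exactly.
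\end{abstract}

\section{Introduction}

Cycling induced by functional electrical stimulation (FES) allows people with paralyzed legs to exercise under their own muscle power. When only the quadriceps are stimulated, no torque reaches the crank at the two dead points of each revolution. Bellman, Cheng, Downey, and Dixon \cite{source} treated this situation as a switched system. They stimulated each leg where its forward torque transfer ratio exceeds a threshold $\varepsilon$ and derived an ultimate bound on the tracking error which tends to zero with the time spent unstimulated. Related results give ultimately bounded cadence tracking \cite{cadence}, asymptotic tracking with additional muscle groups \cite{kawai}, exponential tracking with a motor \cite{motor}, and ultimately bounded tracking under an input delay \cite{allen}. Tracking through points where a control coefficient vanishes has also been studied for general systems \cite{tomlin,borisevich}. The FES results bound the error of particular controllers from above. They do not determine how much error is forced by the stimulation pattern itself.

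The model in \cite{source} allows muscle force to change instantly, whereas a muscle relaxes at a limited rate \cite{zajac} and stimulation cannot hasten the relaxation. Activation dynamics are known to reduce pedaling power \cite{soest}, and muscle lag is commonly compensated by shifting the stimulation regions earlier \cite{hunt}. It is also known that co-contraction of antagonists can raise stiffness \cite{hogan} and the attainable rate of change of torque \cite{franchi}. However, no lower bound on the tracking error caused by activation dynamics in FES-cycling appears to be available.

In this paper, the model of \cite{source} is considered with nonnegative inputs, first-order activation, and a constant desired cadence. The rider is symmetric, the torque gains depend only on the crank angle, and the load resists motion at the dead points. First, the stimulation patterns which admit arbitrarily accurate tracking are characterized, provided the ratio of the two legs' gains has finitely many critical points per revolution. The criterion is the sign of the derivative of this ratio, whereas the pattern of \cite{source} is based on the signs of the gains. For constant muscle strength and a seat far enough from the crank, the two rules select opposite halves of the revolution. Second, for such a rider under a load which resists motion at every angle, the best ultimate bound over all controllers and all thresholds $\varepsilon$ is found, with its sharp constant, as the activation time constant tends to zero. The sharp constant is also found when stimulation continues past the dead point. The lower bounds hold for every solution of the disturbance-free dynamics, so they apply even with unlimited stimulation, preview, and exact knowledge of the rider. Since the model is extended, they limit how far the result of \cite{source} can be carried and do not contradict it.

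\section{Model}

\subsection{Cycle and Rider Model with Muscle Activation}

Let $q$ denote the crank angle, measured from the dead point at which the right knee begins to extend. The dynamics are
\begin{align}
M\ddot q+V\dot q+G+\tau_d-\tau_b-P&=\sum_{s\in\{R,L\}}b^s(q)a^s,\label{eq:crank}\\
T\dot a^s&=-a^s+u^s.\label{eq:act}
\end{align}
As in \cite{source}, the left side of (\ref{eq:crank}) contains the inertial, centripetal, gravitational, disturbance, damping, and passive joint terms. The gain $b^s$ is the forward crank torque per unit activation of leg $s$. In the notation of \cite{source}, $b^s=-B_k^s\Omega^s$, where $B_k^s$ is the torque transfer ratio and $\Omega^s>0$ is the muscle strength. The stimulation $u^s\ge0$ drives the activation $a^s\ge0$ with time constant $T>0$. The desired cadence is a constant $\omega>0$, and the passive deceleration is denoted by
\[
\ell(q,\dot q)\triangleq(V\dot q+G-\tau_b-P)/M.
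\]
The following properties are assumed throughout.

\begin{property}
$M(q)>0$ is $C^2$, $\ell$ is $C^1$ for $\dot q>0$, and both are $\pi$-periodic in $q$. The disturbance is measurable, with $|\tau_d|\le c_d$.
\end{property}

\begin{property}
$b^R$ is $C^2$, $2\pi$-periodic, positive on $(0,\pi)$, and negative on $(\pi,2\pi)$, with simple zeros. Also, $b^L(q)=b^R(q+\pi)$.
\end{property}

\begin{property}
$\ell_0\triangleq\ell(0,\omega)>0$.
\end{property}

\subsection{Switched System Model}

A \emph{pattern} is a pair $(\mathcal Q^R,\mathcal Q^L)$ of closed, $2\pi$-periodic sets of angles, which may overlap. A \emph{motion} is a solution of (\ref{eq:crank}) and (\ref{eq:act}) on $[0,\infty)$ with $a^s(0)\ge0$ and measurable, locally bounded, nonnegative inputs. A motion \emph{obeys} the pattern if $u^s(t)=0$ for almost every $t$ with $q(t)\notin\mathcal Q^s$. The \emph{forward pattern} is $\mathcal Q^R=[0,\pi]$, $\mathcal Q^L=[\pi,2\pi]$. It contains the pattern of \cite{source} for every $\varepsilon>0$. The \emph{reversed pattern} exchanges these two sets, so that each leg is stimulated only during its recovery stroke.

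By Property 2, the gain ratio
\begin{equation}
\rho\triangleq-b^L/b^R
\end{equation}
extends to a positive $C^1$ function on $\mathbb R$. For constant muscle strength, its monotonicity is decided by the seat position.

\begin{prop}\label{prop:geom}
Let $l_t$, $l_s$, $l_c$, and $l$ be the thigh length, the knee-to-pedal length, the crank length, and the distance from the hip to the crank axis. Suppose that $\Omega^s$ is constant and that the interior knee angle remains in $(0,\pi)$. Then $\rho'(q)$ has the sign of $(l_t^2+l_s^2-l^2-l_c^2)\sin q$.
\end{prop}

\begin{IEEEproof}
By the law of cosines, the right knee angle $\vartheta$ satisfies $\cos\vartheta=r_0+r_1\cos q$, where
\[
r_0\triangleq\frac{l_t^2+l_s^2-l^2-l_c^2}{2l_tl_s},\qquad r_1\triangleq\frac{l\,l_c}{l_tl_s}.
\]
By virtual work, $b^R=\Omega\vartheta'=\Omega r_1\sin q/\sin\vartheta$. With $x\triangleq r_1\cos q$, it follows that
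\[
\rho^2=\frac{1-(r_0+x)^2}{1-(r_0-x)^2},
\]
and hence $\rho'/\rho=r_1\sin q\,[F(x+r_0)-F(x-r_0)]$, where $F(x)\triangleq x/(1-x^2)$. Since $F$ is strictly increasing on $(-1,1)$, the bracket has the sign of $r_0$.
\end{IEEEproof}

Such a rider is said to have a \emph{far seat} if $l^2+l_c^2>l_t^2+l_s^2$, and a \emph{near seat} if the opposite strict inequality holds. A far seat means that the smallest and largest interior knee angles sum to more than $180^\circ$, as they do when the knee moves between $70^\circ$ and $150^\circ$.

\section{Control Development}

\subsection{Open-Loop Error System}

Let $\dot q_d=\omega$ and fix $\alpha>0$. The errors of \cite{source} are
\begin{equation}
e_1\triangleq q_d-q,\quad e_2\triangleq\dot e_1+\alpha e_1,\quad z\triangleq(e_1,e_2).\label{eq:err}
\end{equation}
The \emph{floor} of a pattern is defined as
\begin{equation}
d^*\triangleq\inf\,\limsup_{t\to\infty}\|z(t)\|,
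\end{equation}
where the infimum is over all motions with $\tau_d=0$ that obey the pattern, from all initial states. No controller which obeys the pattern can guarantee an ultimate bound below $d^*$.

Define the net activation $n\triangleq a^R-\rho(q)a^L$, and let $\beta\triangleq b^R/M$ and $\chi\triangleq\alpha\dot e_1+\ell+\tau_d/M$. Then (\ref{eq:crank}) and (\ref{eq:act}) give
\begin{align}
\dot e_2&=\chi-\beta n,\label{eq:ol}\\
T\dot n+n&=u^R-\rho u^L-T\rho'\dot q\,a^L.\label{eq:n}
\end{align}
The lower bounds use the auxiliary signals
\[
Y^s\triangleq e^{t/T}a^s,\quad y\triangleq Y^R-\rho Y^L,\quad g\triangleq\beta e^{-t/T},
\]
for which $\beta n=gy$. By (\ref{eq:act}), each $Y^s$ is nonnegative and nondecreasing, and it is constant while leg $s$ is unstimulated.

\subsection{Closed-Loop Error System}

Write $x_\pm\triangleq\max(\pm x,0)$. Given a locally Lipschitz desired net activation $n_d$, the inputs are designed as
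\begin{equation}
\begin{gathered}
u^R\triangleq w_+,\qquad u^L\triangleq w_-/\rho,\\
w\triangleq T\dot n_d+n_d+T\rho'\dot q\,a^L.
\end{gathered}\label{eq:alloc}
\end{equation}
Substitution into (\ref{eq:n}) yields
\begin{equation}
T(\dot n-\dot n_d)=-(n-n_d).\label{eq:cl}
\end{equation}
Thus, a pattern restricts only the sign of $w$. If $a^L$ is large, that sign is the sign of $\rho'$, which motivates the following design.

Suppose that $\rho'$ has finitely many zeros per revolution. Let $\mathcal Z$ consist of these zeros and the dead points $\pi\mathbb Z$, and let $\Delta$ be the least distance between two points of $\mathcal Z$. For $0<\delta\le\Delta/4$, let $\psi:\mathbb R\to[0,1]$ be a smooth, $2\pi$-periodic function which vanishes within $\delta/2$ of $\mathcal Z$ and equals one at distance at least $\delta$ from $\mathcal Z$. Let $q_0\in\mathcal Z$ maximize $\rho$, and let $p$ be the $2\pi$-periodic pulse given by
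\[
p(q)\triangleq H(1-|q-q_0|/h)_+,\qquad|q-q_0|\le\pi,
\]
where $H>0$ and $0<h<\delta/2$. For $k,\mu>0$, define
\begin{equation}
n_d\triangleq\frac{\psi(q)}{\beta(q)}\zeta+p(q),\qquad\zeta(t)\triangleq\frac k\mu\int_{t-\mu}^te_2,\label{eq:nd}
\end{equation}
where $e_2(t)\triangleq e_2(0)$ for $t<0$. Since $\dot\zeta=k(e_2(t)-e_2(t-\mu))/\mu$, no acceleration measurement is needed, and $a^L$ can be computed from (\ref{eq:act}). The pulse restores the co-contraction once per revolution.

\section{Stability Analysis}

\begin{thm}\label{thm:nec}
For every $T>0$, the floor of a pattern is positive unless
\begin{equation}
\{\rho'>0\}\subseteq\mathcal Q^R\quad\text{and}\quad\{\rho'<0\}\subseteq\mathcal Q^L.\label{eq:crit}
\end{equation}
\end{thm}

\begin{IEEEproof}
Suppose that (\ref{eq:crit}) fails. Since the sets $\mathcal Q^s$ are closed, there is a compact interval $J\subset(0,\pi)\cup(\pi,2\pi)$ of positive length such that either (i) $\rho'<0$ on $J$ and $J\cap\mathcal Q^L=\emptyset$, or (ii) $\rho'>0$ on $J$ and $J\cap\mathcal Q^R=\emptyset$.

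Consider a motion with $\tau_d=0$ which obeys the pattern and eventually satisfies $|\dot e_1|\le\eta\le\omega/2$. Choose a late revolution and shift the origins so that it begins with $q(0)=0$. It lasts at most $4\pi/\omega$. Below, $C$ denotes positive constants independent of the motion and of $\eta$.

While $q$ crosses the first third of $J$, the identity $gy=\ddot q+\ell$ gives $|\int gy\,dt|\le C$. On the same time interval, $g$ has one sign and $|\int g\,dt|\ge1/C$. By the Mean Value Theorem, $|y(t_1)|\le C$ at some time $t_1$ of this crossing. Similarly, $|y(t_2)|\le C$ at some time $t_2$ at which $q$ is in the last third of $J$. The values $\rho_j\triangleq\rho(q(t_j))$ satisfy $|\rho_1-\rho_2|\ge1/C$.

In case (i), $Y^L$ is constant on $[t_1,t_2]$ and $\rho_1>\rho_2$, so
\[
y(t_2)-y(t_1)\ge(\rho_1-\rho_2)Y^L(t_1).
\]
Hence $Y^L(t_1)\le C$, and $Y^R(t_1)=y(t_1)+\rho_1Y^L(t_1)\le C$. In case (ii), $Y^R$ is constant on $[t_1,t_2]$ and $\rho_1<\rho_2$, so
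\[
\frac{y(t_1)}{\rho_1}-\frac{y(t_2)}{\rho_2}\ge\left(\frac1{\rho_1}-\frac1{\rho_2}\right)Y^R(t_1),
\]
and again $Y^R(t_1)\le C$.

In both cases, monotonicity of $Y^R$ gives $y\le Y^R\le C$ on $[0,t_1]$, where $t_1\ge1/C$. For small $t$, $0\le g\le Ct$ and $\ell\ge\ell_0-C(t+\eta)$. Therefore there are $t_*>0$ and $\eta_*\in(0,\omega/2]$, independent of the motion, such that $\ddot q\le-\ell_0/2$ on $[0,t_*]$ whenever $\eta\le\eta_*$. Integration then gives $2\eta\ge\ell_0t_*/2$. Thus, every disturbance-free motion obeying the pattern has
\[
\limsup_{t\to\infty}|\dot e_1|\ge\min(\eta_*,\ell_0t_*/4).
\]
Since $|\dot e_1|\le(1+\alpha)\|z\|$, the floor is positive.
\end{IEEEproof}

\begin{thm}\label{thm:suf}
Suppose that $\rho'$ has finitely many zeros per revolution and that (\ref{eq:crit}) holds. For every $T>0$ and $d>0$, the constants in (\ref{eq:nd}) can be selected so that, from
\[
q(0)=q_0-h,\quad a^s(0)=0,\quad\alpha|e_1(0)|,\,|e_2(0)|\le\omega/8,
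\]
the controller in (\ref{eq:alloc}) obeys the pattern and yields $\limsup_{t\to\infty}\|z\|\le d$ for every admissible disturbance. In particular, $d^*=0$. The inputs are bounded on $[0,\infty)$ provided
\begin{equation}
\omega T\int_0^{2\pi}|\rho'/\rho|\,dq<4\pi.\label{eq:bdd}
\end{equation}
\end{thm}

\begin{IEEEproof}
Since $n(0)=n_d(0)=0$, (\ref{eq:cl}) gives $n=n_d$, and (\ref{eq:ol}) becomes
\begin{equation}
\dot e_2=\chi-\psi\zeta-\beta p.\label{eq:cl2}
\end{equation}
Together with (\ref{eq:err}), this is a retarded equation which is locally Lipschitz in $z$ and does not involve the activations. Given its solution, $a^L$ solves a scalar equation which is Lipschitz in $a^L$, and $a^R=n_d+\rho a^L$. Both are nonnegative by (\ref{eq:act}). The closed loop is therefore well defined as long as $|e_2|\le\omega/4$. During that time, (\ref{eq:err}) gives $\alpha|e_1|\le\omega/4$, so that
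\[
|\dot q-\omega|\le\omega/2,\quad|\zeta|\le k\omega/4,\quad|\dot\zeta|\le k\omega/(2\mu),
\]
and $|\chi|\le c_1$ for a constant $c_1>0$ independent of the design.

Fix $0<\nu\le\omega/16$ with $3\nu(1+1/\alpha)\le d$. Select $k$, and then $\delta$ and $\mu\le1/\omega$, such that
\begin{gather*}
k\ge2c_1/\nu,\qquad e^{-k\Delta/(3\omega)}\le1/2,\\
8c_1\delta/\omega\le\nu/2,\qquad k\mu(c_1+k\omega/4)\le c_1/2.
\end{gather*}
At distance at least $\delta/2$ from $\mathcal Z$, there are bounds $|\rho'|\ge\rho_\delta>0$ and $|n_d|,|T\dot n_d+n_d|\le c_2$ which do not depend on $H$ or $h$. Select $H$ such that
\begin{equation}
\frac{He^{-4\pi/(\omega T)}-c_2}{\max\rho}>\frac{2c_2}{\omega T\rho_\delta}.\label{eq:H}
\end{equation}
Finally, select $h<\min(\delta,\omega T)/2$ such that
\[
\iota\triangleq2Hh\max|\beta|/\omega\le\min\bigl(\nu/2,\,c_1/(2k)\bigr).
\]

\emph{Tracking.} The time integral of $|\beta|p$ over one pulse is at most $\iota$, and a time interval of length $\mu$ meets at most one pulse. By (\ref{eq:cl2}),
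\[
|\zeta-ke_2|\le k[\mu(c_1+k\omega/4)+\iota]\le c_1,
\]
so that, almost everywhere,
\[
\tfrac d{dt}|e_2|\le-k\psi|e_2|+2c_1+|\beta|p.
\]
Let $m\triangleq(|e_2|-\nu)_+$. Crossing the $\delta$-neighborhood of a point of $\mathcal Z$ takes at most $4\delta/\omega$ and increases $m$ by at most $\nu$. Between consecutive neighborhoods, $m$ decays at rate $k$ for a time of at least $\Delta/(3\omega)$. The values of $m$ at the starts of successive crossings, with $m_0\triangleq m(0)$, thus satisfy $m_{j+1}\le(m_j+\nu)/2$. It follows that
\[
|e_2|\le\max(|e_2(0)|+\nu,\,3\nu)\le3\omega/16,
\]
so the solution exists for all time. It also follows that $\limsup|e_2|\le3\nu$, and hence $\limsup|e_1|\le3\nu/\alpha$ and $\limsup\|z\|\le d$.

\emph{Switching.} By (\ref{eq:crit}), it suffices to show that $w\rho'\ge0$ almost everywhere. Within $\delta/2$ of $\mathcal Z$ and outside the pulse, $w=T\rho'\dot qa^L$ has the required sign. On the rising side of the pulse, $\rho'>0$ and every term of $w$ is nonnegative. On the falling side, $\rho'<0$ and
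\[
T\dot n_d+n_d\le H\bigl(1-\omega T/(2h)\bigr)<0.
\]
At each peak of the pulse, $a^R\ge n=H$. At any remaining angle, a peak has occurred within the last $4\pi/\omega$ units of time, so $a^R\ge He^{-4\pi/(\omega T)}$. Since $a^L=(a^R-n_d)/\rho$, (\ref{eq:H}) gives $|T\rho'\dot qa^L|>c_2$, and $w$ has the sign of $\rho'$.

\emph{Boundedness.} Since $T\dot n_d+n_d$ is bounded,
\[
\dot a^L\le\bigl(-1/T+\dot q\,(\rho'/\rho)_-\bigr)a^L+C.
\]
The integral of $(\rho'/\rho)_-$ over a revolution is half that of $|\rho'/\rho|$, and $q-\omega t$ is bounded. Under (\ref{eq:bdd}), the integral of the coefficient of $a^L$ over any interval of length $t$ is therefore at most $C-t/C$ for some $C>0$. Hence $a^L$ and $w$ are bounded.
\end{IEEEproof}

\begin{rem}
By Proposition \ref{prop:geom}, a pattern for a far seat has zero floor if and only if it contains the reversed pattern. Leaving any arc of the recovery stroke unstimulated creates a floor. In particular, the patterns of \cite{source} have a floor which is uniform in $\varepsilon$. For a near seat, a pattern has zero floor if and only if it contains the forward pattern. The amplitudes in (\ref{eq:H}) are far beyond physiological limits, so Theorem \ref{thm:suf} serves to show that Theorem \ref{thm:nec} is exact and is not a clinical design. The following propositions are used to determine the size of the floor.
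\end{rem}

\begin{prop}\label{prop:alt}
Let $t_0<t_1<t_2$. Suppose that, on $[t_0,t_2]$, $q\in[0,\pi)$, $\dot q>0$, $\rho'(q)\le0$, and $u^L=0$ almost everywhere. Let $I_j$ and $L_j$ be the integrals of $g$ and $\chi$, respectively, over $[t_{j-1},t_j]$. Then
\begin{equation}
\max_{[t_0,t_2]}|e_2|\ge\frac{L_1I_2-L_2I_1}{2(I_1+I_2)}.\label{eq:alt}
\end{equation}
This also holds for $\alpha=0$, where $e_2$ is the cadence error.
\end{prop}

\begin{IEEEproof}
Since $Y^L$ is constant and $\rho(q)$ is nonincreasing, $y$ is nondecreasing. Since $g\ge0$, integration of (\ref{eq:ol}) gives
\begin{align*}
e_2(t_1)-e_2(t_0)&\ge L_1-y(t_1)I_1,\\
e_2(t_1)-e_2(t_2)&\ge y(t_1)I_2-L_2.
\end{align*}
Multiplying by $I_2$ and $I_1$, respectively, and adding yields (\ref{eq:alt}).
\end{IEEEproof}

\begin{rem}
An activation which is large enough to stop the loss of speed soon after the dead point cannot be withdrawn when the leverage grows. The crank must therefore either slow down first or speed up afterward. The proof follows the classical alternation idea of uniform approximation \cite{cheney}.
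\end{rem}

Let $\varphi(\sigma)\triangleq\sigma e^{-\sigma}$ and $\gamma\in[0,1)$. The mean of $\varphi$ over $[\gamma,\sigma]$ has a positive derivative in $\sigma$ on $(\gamma,1]$ and tends to zero as $\sigma\to\infty$. It thus attains its maximum, denoted by $1/c$, at a point $\sigma_2>1$, where $c\varphi(\sigma_2)=1$. Since $c\varphi(\gamma)<1<c\varphi(1)$, there is a unique $\sigma_1\in(\gamma,1)$ with $c\varphi(\sigma_1)=1$. Define $\kappa=\kappa(\gamma)$ by
\begin{equation}
2\kappa\triangleq\int_\gamma^{\sigma_1}(1-c\varphi)\,d\sigma=\int_{\sigma_1}^{\sigma_2}(c\varphi-1)\,d\sigma.\label{eq:kappa}
\end{equation}
The two integrals agree by the definition of $c$, and $0<2\kappa<1-\gamma$.

\begin{thm}\label{thm:low}
Fix $\gamma\in[0,1)$ and $q_1\in(0,\pi)$, and suppose that $\rho'\le0$ on $[0,q_1]$. There is a constant $C$ such that, for all sufficiently small $T$, every pattern with $\mathcal Q^L\cap(\gamma\omega T,q_1)=\emptyset$ satisfies
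\[
d^*\ge\kappa(\gamma)\ell_0T-CT^2.
\]
The same lower bound holds for $\limsup|\dot e_1|$ along every disturbance-free motion which obeys the pattern.
\end{thm}

\begin{IEEEproof}
Since $\kappa<1$, it suffices to consider motions which eventually satisfy $\|z\|\le\ell_0T$, so that $\dot q=\omega+O(T)$. Shift the origins so that $q(0)=0$ at the start of a late revolution. Define $t_0$ by $q(t_0)=\gamma\omega T$, so that $t_0=\gamma T+O(T^2)$, and let $t_j\triangleq\sigma_jT$ for $j=1,2$. For small $T$, Proposition \ref{prop:alt} applies. Uniformly on $[0,t_2]$ and over the motions considered,
\[
\chi=\ell_0+O(T),\quad g=\beta'(0)\omega T\varphi(t/T)(1+O(T)).
\]
Let $D_1\triangleq\sigma_1-\gamma$ and $D_2\triangleq\sigma_2-\sigma_1$. Using (\ref{eq:kappa}),
\[
L_j=\ell_0TD_j+O(T^2),\quad\frac{I_1}{I_2}=\frac{D_1-2\kappa}{D_2+2\kappa}+O(T).
\]
The right side of (\ref{eq:alt}) is therefore $\kappa\ell_0T+O(T^2)$ in every late revolution. For the cadence error, assume instead that $|\dot e_1|\le\ell_0T$ eventually, and use (\ref{eq:alt}) with $\alpha=0$.
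\end{IEEEproof}

\begin{prop}\label{prop:profile}
For each $\gamma\in[0,1)$ and $\nu>0$, there are $S\ge3$, $c_\xi>0$, and a Lipschitz function $\xi$ on $[-S,S]$ with $\varphi\xi=1$ at $\pm S$, such that $\xi'\le-c_\xi$ almost everywhere on $(-S,0)$, $\xi'\ge c_\xi$ almost everywhere on $(\gamma,S)$, and
\[
X(\sigma)\triangleq\int_{-S}^\sigma(\varphi\xi-1)
\]
satisfies $|X|\le\kappa(\gamma)+\nu$ and $|X(S)|\le\nu$.
\end{prop}

\begin{IEEEproof}
Define $\sigma_3>\sigma_2$ by $\int_{\sigma_2}^{\sigma_3}(1-c\varphi)=\kappa$, and let $S\triangleq\sigma_3+2$. Choose $0<\lambda<\min(1,\nu/2)$, with $\lambda<\gamma$ if $\gamma>0$. Begin with $\xi=1/\varphi$, modified on the following intervals. On $[-\lambda,0)$, let $\xi$ be the constant for which $\int_{-\lambda}^0(\varphi\xi-1)=\kappa$. If $\gamma>0$, let $\xi$ on $[0,\lambda)$ be the constant for which $\int_0^\lambda(\varphi\xi-1)=0$. On $[\gamma,\sigma_3)$, let $\xi=c$.

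Then $X=0$ up to $-\lambda$, $X(0)=\kappa$, and $X=\kappa$ on $[\lambda,\gamma]$. Since $X'\ge-1$, $X$ remains in $[-\lambda,\kappa+\lambda]$ on the short modified intervals. At $\gamma,\sigma_1,\sigma_2,\sigma_3$ it takes the values $\kappa,-\kappa,\kappa,0$, it is monotone between these points, and it vanishes after $\sigma_3$.

The constant on $[-\lambda,0)$ is less than $1/\varphi(-\lambda)$, because $|\varphi|<|\varphi(-\lambda)|$ on $(-\lambda,0)$. Thus, $\xi$ jumps downward at $-\lambda$. It jumps upward at $0$ and at $\sigma_3$. The derivative of $1/\varphi$ is strictly negative on $[-S,-\lambda]$ and strictly positive on $[\sigma_3,S]$. Now give the constant pieces on $[-\lambda,0)$ and $[\gamma,\sigma_3)$ small negative and positive slopes, respectively, and replace each jump by a steep linear piece. Place this piece to the right of the jump at $0$ and, if $\gamma>0$, to the left of the jumps at $\lambda$ and $\gamma$. The resulting function has the required slopes. The change can be made arbitrarily small in $L^1$, so that $X$ changes by less than $\nu/2$.
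\end{IEEEproof}

\begin{thm}\label{thm:up}
Suppose that $\ell(q,\omega)>0$ for all $q$, and fix $\gamma\in[0,1)$. Let $\delta_T\triangleq(\omega T)^3$ and
\begin{equation}
\begin{aligned}
\mathcal Q^R&\triangleq[\delta_T,\pi-\delta_T]\cup[\pi+\delta_T,\pi+\gamma\omega T],\\
\mathcal Q^L&\triangleq\mathcal Q^R+\pi,
\end{aligned}\label{eq:pattern}
\end{equation}
where the second interval is empty if $\gamma=0$. As $T\to0$, there are disturbance-free motions with bounded inputs which obey (\ref{eq:pattern}) and satisfy $\sup_t\|z\|\le(\kappa(\gamma)+o(1))\ell_0T$. If also $\rho'\le0$ on some interval $[0,q_1]$, $q_1>0$, then the floor of (\ref{eq:pattern}) is
\begin{equation}
d^*=(\kappa(\gamma)+o(1))\,\ell_0T.\label{eq:sharp}
\end{equation}
\end{thm}

\begin{IEEEproof}
Fix $\nu>0$, take $S$ and $\xi$ from Proposition \ref{prop:profile}, and let $q_S\triangleq S\omega T$. The constants in $O(\cdot)$ and those denoted by $C$ may depend on $\nu$, while those denoted by $C_0$ do not. None depends on $T$. Start at $q=-q_S$ with
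\begin{equation}
e_1=\dot e_1=\ddot e_1=0,\qquad0\le a^R\le1.\label{eq:start}
\end{equation}
Then $n=\ell/\beta<0$, and $a^L=(a^R-n)/\rho$ is positive and $O(1/T)$. A motion is constructed which reproduces (\ref{eq:start}) at $q=\pi-q_S$ with the legs exchanged. The estimates are uniform in the initial value of $a^R$, so by symmetry the construction can be repeated indefinitely.

\emph{Passage of the dead point.} For $|q|\le q_S$, let $\sigma\triangleq q/(\omega T)$ and
\[
n_d\triangleq\frac{\ell(q,\omega)\varphi(\sigma)\xi(\sigma)}{\beta(q)}=\frac{A(q)e^{-\sigma}\xi(\sigma)}{\omega T},
\]
where $A(q)\triangleq q\,\ell(q,\omega)/\beta(q)$ is positive and $C^1$ near zero. Initially $n=n_d$. Apply (\ref{eq:alloc}) for $|q|\ge\delta_T$, and no stimulation for $|q|<\delta_T$.

As long as $|\dot q-\omega|\le\omega/2$, the elapsed time is $O(T)$, $n_d=O(T^{-1})$, and $\dot n_d=O(T^{-2})$. Hence $|w|\le C/T+CTa^L$, and (\ref{eq:act}) gives $a^L=O(1/T)$. The unstimulated interval lasts $O(T^3)$, and $\dot n=O(T^{-2})$ there by (\ref{eq:n}). Together with (\ref{eq:cl}), this gives $n-n_d=O(T)$ throughout. Since $\beta=O(T)$,
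\begin{equation}
\ddot q=\ell(q,\omega)\varphi\xi-\ell(q,\dot q)+O(T^2).\label{eq:layer}
\end{equation}
Thus $\ddot q=O(1)$ and $\dot q=\omega+O(T)$, so the passage is completed for small $T$. Then $\ddot q=\ell_0(\varphi\xi-1)+O(T)$ and $\dot\sigma=(1+O(T))/T$, and integration yields
\begin{equation}
\dot e_1=-\ell_0TX(\sigma)+O(T^2),\qquad e_1=O(T^2).\label{eq:layererr}
\end{equation}
Differentiating $n_d$ and using $Ta^L=O(1)$ gives
\[
w=\frac{A(q)e^{-\sigma}\xi'(\sigma)}{\omega T}+O(1).
\]
For small $T$, therefore, $w<0$ on $(-q_S,-\delta_T)$ and $w>0$ on $(\max(\delta_T,\gamma\omega T),q_S)$. On $[\delta_T,\gamma\omega T]$, either leg may be stimulated. Hence (\ref{eq:pattern}) is obeyed.

\emph{Remainder of the stroke.} Let $t_a$ be the time at which $q=q_S$. By (\ref{eq:layer}), (\ref{eq:layererr}), and $|X(S)|\le\nu$, the values of $e_1,\dot e_1,\ddot e_1$ at $t_a$ are at most $C_0\nu T+O(T^2)$ in magnitude. Prescribe $e_1$ on $[t_a,t_a+1/\omega]$ as the polynomial of degree at most five which joins these three values to zero, and prescribe $e_1=0$ afterward. The magnitudes of $e_1$ and its first three derivatives are then at most $C_0\nu T+O(T^2)$.

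This trajectory is produced by (\ref{eq:alloc}) with $n_d\triangleq f/\beta$, where $f\triangleq\ell(q,\dot q)-\ddot e_1$, since $n=n_d$ at $t_a$. For small $T$, $f\ge1/C$ and $|\dot f|\le C$. By Property 2, $\beta$ is $q(\pi-q)$ times a positive $C^1$ function on $[0,\pi]$, so $\beta\le Cq$ and $\beta'/\beta\le1/q+C$. Since $T\dot q/q\le3/(2S)\le1/2$,
\[
T\dot n_d+n_d=n_d\left(1+\frac{T\dot f}f-\frac{T\dot q\beta'}\beta\right)\ge\frac{n_d}4\ge\frac1{Cq}.
\]
With $u^L=0$, $a^L\le(C/T)e^{-(t-t_a)/T}$. Since $q\le C(T+t-t_a)$, it follows that $qa^L\le C$, and so $|T\rho'\dot qa^L|\le CT/q$. Hence $w>0$ for small $T$, which is consistent with $u^L=0$ and with (\ref{eq:pattern}). At $q=\pi-q_S$, the errors vanish and $a^L\le(C/T)e^{-1/(\omega T)}\le1$, as required.

In both parts the inputs are $O(1/T)$, and
\[
\|z\|\le\max\bigl((\kappa+\nu)\ell_0,\,C_0\nu\bigr)T+O(T^2).
\]
Since $\nu$ is arbitrary, the upper bound follows. Theorem \ref{thm:low} then gives (\ref{eq:sharp}).
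\end{IEEEproof}

\begin{rem}
Assume the hypotheses of (\ref{eq:sharp}). For $\gamma=0$, the pattern in (\ref{eq:pattern}) is contained in that of \cite{source} for small $\varepsilon$. The infimum of the floors over all $\varepsilon$ is therefore $(\kappa(0)+o(1))\ell_0T$. Starting or ending the stimulation earlier cannot lower this constant, because Theorem \ref{thm:low} with $\gamma=0$ requires only that the left leg rest on a fixed arc after the dead point. In contrast, since $2\kappa(\gamma)<1-\gamma$, extending the forward pattern by the angle $\omega T$ past each dead point reduces the floor to $o(T)$. For a far seat, it remains positive by Theorem \ref{thm:nec}. The motions of Theorem \ref{thm:up} use the exact model and a selected initial state, and no robustness is claimed for them.
\end{rem}

\section{Numerical Results}

Evaluation of the second integral in (\ref{eq:kappa}) gives
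\[
2\kappa=\sigma_1+\sigma_1^{-1}-\sigma_2-\sigma_2^{-1}.
\]
For $\gamma=0$, $\sigma_2\approx1.7933$ is the positive root of $e^\sigma=1+\sigma+\sigma^2$, and $\sigma_1\approx0.4844$, so that $\kappa(0)\approx0.0989$. For $\gamma=1/2$, $\sigma_2\approx1.307$, $\sigma_1\approx0.7453$, and $\kappa(1/2)\approx0.0075$. Prolonging stimulation by half a time constant thus lowers the leading term by a factor of about $13$.

Proposition \ref{prop:alt} also gives bounds without a limit in $T$. Consider the forward pattern at the cadence $\omega=3.665$ rad/s of \cite{source}, with the illustrative values $T=0.1$ s, $\ell\equiv5$ rad/s$^2$, constant $M$, and $b^R$ proportional to $\sin q$, so that $\rho\equiv1$. Suppose that $\tau_d=0$ and that $|\dot e_1|\le0.04$ rad/s during a stroke. Take $\alpha=0$ and $(t_0,t_1,t_2)=(0,0.05,0.18)$ s, measured from the dead point. Then $q\le0.667$, and $g/\varphi(t/T)$ varies by a factor of less than $1.11$. Since
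\[
\int_0^{0.5}\varphi\Big/\int_{0.5}^{1.8}\varphi<0.202,
\]
it follows that $I_1/I_2<0.225$. With $L_1=0.25$ and $L_2=0.65$, (\ref{eq:alt}) gives $\max|\dot e_1|>0.042$, a contradiction. The cadence error therefore exceeds $0.04$ rad/s ($0.38$ rpm) in every stroke, for every controller. For comparison, the leading term in (\ref{eq:sharp}) is $0.049$ rad/s.

\section{Conclusion}

Limits on the accuracy of quadriceps-only FES-cycling at a constant desired cadence are derived for nonnegative stimulation and first-order activation, under Properties 1--3. When the gain ratio has finitely many critical points per revolution, condition (\ref{eq:crit}) is necessary and sufficient for arbitrarily accurate tracking. For constant muscle strength and a far seat, the forward pattern violates this condition. If the load also resists motion at every angle, its floor is asymptotic to $\kappa(0)\ell_0T$, and $\kappa(\gamma)$ gives the exact leading-order benefit of stimulating past the dead point.

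The analysis relies on a gain ratio that depends only on the crank angle and on a single activation time constant. Velocity-dependent muscle strength, unequal activation and relaxation rates, and the sharp constant under disturbances or input saturation remain to be studied.

\end{document}
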